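# Large-sample theory for inferential models: a necessary and sufficient condition for the possibilistic Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based inferential models (IMs) are exactly valid. The existing possibilistic Bernstein–von Mises theorems say that they are also asymptotically efficient, provided that the log-density is smooth, or at least Lipschitz, in the parameter. What is actually needed? Assume only local asymptotic normality at the true value and a consistent maximum likelihood estimator. This paper shows that the local theorem, together with root-$n$ consistency of that estimator, holds if and only if the usual chi-square likelihood ratio region is asymptotically valid at the true value, at one confidence level. The likelihood need not even be continuous. Under tightness and separation conditions, the Gaussian approximation extends to all hypotheses, compact or not. A smooth counterexample shows that the tightness condition, which is absent from the earlier statements, cannot be omitted.

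**Keywords:** Asymptotics; efficiency; local asymptotic normality; relative likelihood; Wilks's theorem

## 1 Introduction

Le Cam (1990), after a tour of innocent-looking models in which maximum likelihood fails, advises: "Do not trust any principle." Many of these failures occur because a maximum is sensitive to narrow spikes in the likelihood. An integral is much less sensitive, and accordingly the Bayesian *Bernstein–von Mises theorem* asks little of the model. Differentiability in quadratic mean at the true value and the existence of suitable tests are enough (van der Vaart, 1998, Theorem 10.1).

The inferential model (IM) framework (Martin and Liu, 2013; Martin, 2015, 2022) achieves exact validity by using a possibility measure in place of a posterior distribution. Its likelihood-based version maximizes twice, once to normalize the likelihood and once to evaluate a hypothesis. Martin and Williams (2024) gave a possibilistic Bernstein–von Mises theorem for this IM, assuming two derivatives of the log-density, the second of them Lipschitz. The most general version known to us is Theorem 1 of Martin and Williams (2025). It assumes continuous differentiability in quadratic mean throughout the parameter space, together with a bound $|\log p_\theta(x)-\log p_\vartheta(x)|\le m(x)|\theta-\vartheta|$ for a square-integrable $m$. Recent work continues to use that version (Martin and Patel, 2026; Raner, 2026). Both theorems exclude spikes by assumption, and neither has a converse.

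Here we replace these sufficient conditions by a necessary and sufficient one. Martin and Williams (2024) observe that the theorem of Wilks (1938) describes the IM at the true value, and that the difficulty lies in obtaining uniformity over parameter values. We show that, for iid data, the conclusion of Wilks's theorem already forces the uniformity needed for the possibility measures to merge. In fact, one inequality at one quantile does so. We then extend the result to the whole parameter space, and show by example that an additional condition is needed even to reach fixed compact sets.

## 2 Background

### 2.1 Possibility theory

A possibility contour is a function $\pi$ with values in $[0,1]$ and supremum one. It assigns to a set $H$ the possibility $\overline\Pi(H)=\sup_H\pi$, with $\overline\Pi(\varnothing)=0$; see Dubois and Prade (1988). Let $F$ be the $\chi^2_d$ distribution function, so that $F(w)=0$ for $w\le0$. The probability-to-possibility transform of $\mathsf N_d(0,I)$ is the Gaussian contour
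$$\gamma(z)=1-F(|z|^2),\qquad z\in\mathbb R^d .$$
This function is Lipschitz and vanishes at infinity.

### 2.2 Inferential models

Let $X^n=(X_1,\dots,X_n)$ be iid from $\mathsf P_\Theta$, a member of a model $\{\mathsf P_\theta:\theta\in\mathbb T\subseteq\mathbb R^d\}$ with densities $p_\theta$. Write $L_{x^n}$ for the likelihood and put
$$R(x^n,\theta)=\frac{L_{x^n}(\theta)}{\sup_\vartheta L_{x^n}(\vartheta)},\qquad W_n(\theta)=-2\log R(X^n,\theta)\in[0,\infty].$$
The IM has contour and possibility measure
$$\pi_{x^n}(\theta)=\mathsf P_\theta\{R(X^n,\theta)\le R(x^n,\theta)\},\qquad \overline\Pi_{x^n}(H)=\sup_{\theta\in H}\pi_{x^n}(\theta).\tag{1}$$
It is *valid*, meaning that $\mathsf P_\Theta\{\pi_{X^n}(\Theta)\le\alpha\}\le\alpha$ for all $n$, $\Theta$ and $\alpha$. Hence $C_\alpha=\{\theta:\pi_{X^n}(\theta)>\alpha\}$ is always a confidence region, and the question for large-sample theory is its size.

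Throughout, the sample space is standard Borel, $\mathbb T$ is Borel, and $p_\theta(x)$ is finite and jointly Borel. Events asserting the existence of a $\theta$ with a Borel property are then universally measurable. Statements about suprema of contours are understood in outer probability.

## 3 A characterization of the possibilistic Bernstein–von Mises property

### 3.1 Preview

A small change to the Gaussian model shows what can be expected without smoothness. Let $\phi$ be the standard normal density, let $\sigma=\pm1$, and set
$$p_\theta(x)=\phi(x-\theta)\exp\{\sigma\,1(x-\theta\in\mathbb Q)\}.$$
This is still a density of $\mathsf N(\theta,1)$. With $D=\bigcup_i(X_i+\mathbb Q)$, a direct calculation gives, almost surely,
$$\pi_{X^n}(\theta)=1-F\{n(\bar X-\theta)^2-2\sigma\,1(\theta\in D)\}.$$
For either sign, the contour at any fixed $\theta$ is almost surely Gaussian.

If $\sigma=1$, then $W_n(\Theta)\sim2+\chi^2_1$, so Wilks's theorem fails. Every interval bounded away from $\bar X$ receives too much possibility, and the IM is inefficient. Pointwise convergence of the contour is therefore too weak a conclusion.

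If $\sigma=-1$, then Wilks's theorem is exact, and every fixed hypothesis almost surely receives its Gaussian possibility. Yet the contour does not converge in the supremum norm, because it dips on $D$.

The most that a chi-square limit could imply is thus convergence for every hypothesis, along with a uniform *upper* bound on the contour. It turns out to imply both. The reason is that an upward spike created by some of the observations survives when independent observations are added, and the new observations can move the Gaussian peak onto the spike. The spike then shows up in the law of $W_n(\Theta)$.

### 3.2 Main results

Let $\Theta$ be an interior point of $\mathbb T$. Unless stated otherwise, limits of random quantities are in $\mathsf P_\Theta$-probability.

**Regularity Conditions.**

1. There is a function $\dot\ell$, with mean zero and finite nonsingular covariance matrix $I_\Theta$ under $\mathsf P_\Theta$, for which the remainder
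$$\rho_n(\theta)=\log\frac{L_{X^n}(\theta)}{L_{X^n}(\Theta)}-(\theta-\Theta)^\top\sum_{i=1}^n\dot\ell(X_i)+\frac n2(\theta-\Theta)^\top I_\Theta(\theta-\Theta)$$
satisfies
$$\sup_{\theta\in B_n(M)}\mathsf P_\Theta\{|\rho_n(\theta)|>\varepsilon\}\to0\quad\text{for all }M,\varepsilon>0.$$
Here $B_n(M)=\{\theta\in\mathbb T:|(nI_\Theta)^{1/2}(\theta-\Theta)|\le M\}$.
2. There is an estimator $\hat\theta_n$ with $\hat\theta_n\to\Theta$ and $R(X^n,\hat\theta_n)\to1$.

Condition 1 is local asymptotic normality. It follows from differentiability in quadratic mean at $\Theta$ alone, with nonsingular information (van der Vaart, 1998, Theorem 7.2). Its supremum is outside the probability, so it does not exclude spikes. Condition 2 is the consistency assumption of the earlier theorems, relaxed to allow approximate maximizers.

Put $Y_n=(nI_\Theta)^{-1/2}\sum_{i\le n}\dot\ell(X_i)$. The efficient Gaussian approximation, centered as in Martin and Williams (2025), is
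$$\gamma_n(\theta)=\gamma\{(nI_\Theta)^{1/2}(\theta-\Theta)-Y_n\},\qquad\overline\Gamma_n(H)=\sup_{\theta\in H}\gamma_n(\theta).$$
Say that the IM is *asymptotically Gaussian on* the sets $A_n$ if
$$\sup_{H\subseteq A_n}\mathsf P_\Theta\bigl\{|\overline\Pi_{X^n}(H)-\overline\Gamma_n(H)|>\varepsilon\bigr\}\to0\quad\text{for all }\varepsilon>0.\tag{2}$$
The hypotheses in (2) are arbitrary sets. They may contain $\Theta$ and may change with $n$.

**Theorem 1.** *Under Conditions 1 and 2, the following are equivalent.*

*(a) For some $r>0$, $\ \liminf_n\mathsf P_\Theta\{W_n(\Theta)\le r^2\}\ge F(r^2)$.*

*(b) $W_n(\Theta)\to\chi^2_d$ in distribution under $\mathsf P_\Theta$.*

*(c) The estimator $\hat\theta_n$ is root-$n$ consistent, and the IM is asymptotically Gaussian on $B_n(M)$ for every $M$.*

*When they hold, $(nI_\Theta)^{1/2}(\hat\theta_n-\Theta)-Y_n\to0$ and, for every $M$,*
$$\sup_{\theta\in B_n(M)}\{\pi_{X^n}(\theta)-\gamma_n(\theta)\}^+\to0.\tag{3}$$
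*In that case, $\sup_{B_n(M)}|\pi_{X^n}-\gamma_n|\to0$ for every $M$ if and only if*
$$\inf_{\theta\in B_n(M)}\rho_n(\theta)\to0\quad\text{for every }M.\tag{4}$$

Outside $B_n(M)$, the calibration in (1) involves distributions $\mathsf P_\theta$ about which Conditions 1 and 2 say nothing. The next theorem asks only for tightness under those distributions, and for no limit law.

**Theorem 2.** *Assume Conditions 1 and 2 and (a). Suppose that $\theta\mapsto\mathsf P_\theta$ is continuous in total variation, and that $\mathsf P_\theta\ll\mathsf P_\Theta$ and $\mathsf P_\theta\ne\mathsf P_\Theta$ for all $\theta\ne\Theta$. Let $A\subseteq\mathbb T$ satisfy*
$$\lim_{w\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in A}\mathsf P_\theta\{W_n(\theta)\ge w\}=0.\tag{5}$$
*Suppose also that $A$ is compact or, more generally, that for some compact $\mathcal K\subseteq\mathbb T$,*
$$\sup_{\theta\in A\setminus\mathcal K}L_{X^n}(\theta)/L_{X^n}(\Theta)\to0.\tag{6}$$
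*Then the IM is asymptotically Gaussian on $A$, and $\sup_A(\pi_{X^n}-\gamma_n)^+\to0$. If (4) holds too, then $\sup_A|\pi_{X^n}-\gamma_n|\to0$.*

*Conversely, assume only Conditions 1 and 2, with $\hat\theta_n$ an exact maximizer. If the IM is asymptotically Gaussian on some neighborhood of $\Theta$, then (a)–(c) hold.*

The proofs are in the Appendix. Because $\hat\theta_n$ is efficient, $\gamma_n(\theta)$ may be replaced in the conclusions by $\gamma\{J_n^{1/2}(\theta-\hat\theta_n)\}$ for any symmetric matrices with $J_n/n\to I_\Theta$. The two contours differ by $o_P(1)$ uniformly in $\theta$.

How does this compare with the earlier theorems? Their hypotheses give root-$n$ consistency and $\sup_{B_n(M)}|\rho_n|\to0$, and hence (b) and (4). In the 2024 setting this is a Taylor expansion. In the 2025 setting it follows from van der Vaart (1998, Theorem 5.39 and Lemma 19.31). So Theorem 1 contains the local conclusions of both, and the origin need not be excluded. Their conclusions about fixed compact sets follow from Theorem 2 for identifiable models satisfying (5). Example 2 below shows that those conclusions can fail without (5).

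The case $A=\mathbb T$ is the one that controls an entire confidence region. With probability tending to one, $C_\alpha$ then lies inside $\{\gamma_n>\alpha-\varepsilon\}$. It also contains every point with $\gamma_n>\alpha+\varepsilon$ from any fixed finite grid in local coordinates. For $0<\alpha<1$, its Hausdorff distance from the efficient ellipsoid $\{\gamma_n>\alpha\}$ is therefore $o_P(n^{-1/2})$. Condition (4) plays no part in this.

## 4 Illustrations

**Example 1.** *Location families.* Let $p_\theta(x)=f(x-\theta)$ on $\mathbb R^d$. Suppose that $f$ is positive and continuous, vanishes at infinity, and has $\int f|\log f|<\infty$. Suppose also that the Fisher information is finite, in the sense that $\sqrt f$ has a square-integrable weak gradient.

The model is differentiable in quadratic mean. Wald's (1949) compactification argument gives $\sup_{|\theta-\Theta|\ge\delta}L_{X^n}(\theta)/L_{X^n}(\Theta)\to0$ for every $\delta>0$, which yields Condition 2, with an exact maximizer, and (6). Since $W_n(\theta)$ is a pivot, (b) implies (5) with $A=\mathbb R^d$. So the IM is asymptotically Gaussian on all of $\mathbb R^d$ if and only if (a) holds.

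When $d=1$, no further condition is needed:
$$\sup_{\theta\in\mathbb R}|\pi_{X^n}(\theta)-\gamma_n(\theta)|\to0.\tag{7}$$
We verify (b) and (4) by the one-dimensional method of Le Cam (1970) and Ibragimov and Has'minskii (1981). Let
$$g(h)=\{L_{X^n}(\Theta+h/\sqrt n)/L_{X^n}(\Theta)\}^{1/2}.$$
Then $\mathsf E\,g'(h)^2=I_\Theta/4$. By Cauchy–Schwarz, $g$ is stochastically equicontinuous on bounded intervals, so Condition 1 improves to $\sup_{B_n(M)}|\rho_n|\to0$.

Next, there are $c,\delta>0$ with $\mathsf E\,g(h)\le e^{-ch^2}$ for $|h|\le2\delta\sqrt n$. On a unit interval, for $0<\eta\le1$,
$$\sup g\le\eta^{-1}\int g+\Bigl(\eta\int g'^2\Bigr)^{1/2}.$$
Taking $\eta=e^{-2ck^2/3}$ gives $\mathsf E\sup_{k\le|h|\le k+1}g\le Ce^{-ck^2/3}$ for $0\le k\le\delta\sqrt n$ and large $n$. These bounds are summable and $g\ge1$ at its maximum, so $\hat\theta_n$ is root-$n$ consistent. This proves (b), and Theorem 2 gives (7).

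For instance, (7) holds for $f(x)\propto\exp(-|x|^\beta)$ with $\beta>1/2$. For $\beta<1$ the log-density has a cusp, and neither earlier theorem applies.

**Example 2.** *A smooth model in which a false compact hypothesis stays plausible.* The construction is in the spirit of Bahadur (1958), but here maximum likelihood is consistent at every parameter value.

For $j\ge1$, put $a_j=2^j$, $N_j=2^{a_j^5}$ and $\mathbb V_j=\{N_j,\dots,2N_j-1\}$. For $\theta\in\mathbb R$, let $X=(U,V)$ have independent components. The first is Bernoulli with mean $\frac12+\frac14\tanh\theta$. The second has mass function
$$q_\theta(v)=c\left[\frac{a_j^{-6}+a_j^{-4}\operatorname{sech}\{a_j(\theta-1/j)\}}{N_j}+\operatorname{sech}(\theta-v)\right],\qquad v\in\mathbb V_j,$$
with the remaining mass at $0$. Choose $c>0$ so small that $q_\theta(0)\ge1/2$ for all $\theta$.

*Smoothness.* Each derivative of sech is bounded by a multiple of sech. So, for $k\le3$ and uniformly in $\theta$, the $k$th derivative of $\log p_\theta$ is bounded by $Ca_j^k$ when $V\in\mathbb V_j$, and by $C$ when $V=0$. Also $\mathsf P_\theta(V\in\mathbb V_j)=O(a_j^{-4})$, locally uniformly in $\theta$. It follows that the model has common support, permits differentiation under the sum, and has continuous positive Fisher information. The log-density has a square-integrable global Lipschitz constant, and its second derivative has an integrable one.

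*Consistency.* Put $b(0)=1/2$ and $b(v)=ca_j^{-6}/N_j$ on $\mathbb V_j$. Then $b(V)/4\le p_\theta(X)\le1$ for all $\theta$. For each fixed $\Theta$ we have $\mathsf P_\Theta(V\in\mathbb V_j)=O(a_j^{-6})$, while $\log(1/b)=O(a_j^5)$ on $\mathbb V_j$. Thus $\log(1/b(V))$ is $\mathsf P_\Theta$-integrable. As $\theta\to\pm\infty$, the upper limit of $p_\theta$ is bounded by a mass function different from $p_\Theta$, because the mean of $U$ tends to $3/4$ or $1/4$. Wald's argument on $[-\infty,\infty]$ now gives consistency at every $\Theta$. The same envelope gives
$$\sup_\theta W_n(\theta)=O_P(n)\quad\text{under }\mathsf P_\Theta.\tag{8}$$

*Failure of the approximation.* Take $n=ja_j^4$ and sample from $\mathsf P_{1/j}$. With probability at least $1-e^{-cj}$, some $V_i$ takes a value $v\in\mathbb V_j$. Compare the log-likelihood at the parameter value $v$ with that at $1/j$. Observation $i$ gains at least $\log N_j-C$. Any other observation $l$ loses at most $\log\{4q_{1/j}(V_l)/b(V_l)\}$. These bounds on the losses are nonnegative. Their means are bounded in $j$, because $q_{1/j}/b\le Ca_k^2$ on $\mathbb V_k$ and $\mathsf P_{1/j}(V\in\mathbb V_k)\le Ca_k^{-4}$.

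Since $n^{-1}\log N_j\to\infty$, we get $W_n(1/j)/n\to\infty$ in $\mathsf P_{1/j}$-probability. By (1) and (8), $\pi_{X^n}(1/j)\to1$ under $\mathsf P_\Theta$ along these sample sizes. For $\Theta=-1$ and $H=[0,1]$, this means that
$$\overline\Pi_{X^n}(H)\to1\quad\text{while}\quad\overline\Gamma_n(H)\to0.$$

So (5) cannot be dropped from Theorem 2. The example also meets the stated hypotheses of Theorem 1 in each of Martin and Williams (2024, 2025), if consistency has its usual pointwise meaning. Their assertions about fixed compact sets therefore need an additional uniformity assumption.

## 5 Conclusion

Given local asymptotic normality and consistency, asymptotic validity of the likelihood ratio region at one point and one level is equivalent to the local possibilistic Bernstein–von Mises property in (c). It also implies Wilks's theorem in full and efficiency of maximum likelihood, implications we have not found in the likelihood literature. Two-sided uniform convergence of the contour requires (4), and the global result uses (5); the examples show that neither comes for free. The proofs depend on adding and permuting iid observations. Whether the equivalence persists for dependent data, or for profile-based marginal IMs, is left open.

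## Appendix: Proofs

### A.1 Notation

After an affine reparametrization, $\Theta=0$ and $I_\Theta=I$. Write $\mathsf P=\mathsf P_0$ and
$$S_n=\sum_{i\le n}\dot\ell(X_i),\qquad\lambda_n(\theta)=\log\frac{L_{X^n}(\theta)}{L_{X^n}(0)},\qquad\Lambda_n=\sup_\theta\lambda_n(\theta),\qquad\xi_n=\Lambda_n-\tfrac12|Y_n|^2.$$
Then $W_n(0)=2\Lambda_n\ge0$, and $\Lambda_n$ is finite with probability tending to one by Condition 2. Both $\lambda_n(\theta)$ and $\rho_n(\theta)$ are sums over observations. Completing the square gives
$$2\lambda_n(\theta)=|Y_n|^2-|Y_n-\sqrt n\theta|^2+2\rho_n(\theta),\tag{9}$$
$$W_n(\theta)=|Y_n-\sqrt n\theta|^2+2\xi_n-2\rho_n(\theta).\tag{10}$$

Apply (9) and Condition 1 on a fine finite grid of values of $\sqrt n\theta$. As $Y_n$ is tight, this shows that the negative part $\xi_n^-$ tends to zero. Since $|Y_n|^2$ has a continuous limit law, $\mathsf P\{W_n(0)\le r^2<|Y_n|^2\}\to0$. Consequently, (a) implies
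$$\mathsf P\{|Y_n|\le r,\ 2\Lambda_n>r^2\}\to0.\tag{11}$$

Several arguments below fix part of the sample and choose a $\theta$ depending on it. This choice is used only to bound a section of a measurable event in Fubini's theorem, so it need not be measurable.

### A.2 Excluding upward spikes

**Lemma 1.** *Fix $M,L,D,\varepsilon,\eta>0$ and $\kappa>1$, and let $N=\lceil\kappa n\rceil$. There is $c>0$ such that the following holds for all large $n$. If $\theta\in B_n(M)$, $|z|\le D$, and the sample $x^n$ has $|Y_n|\le L$ and $\rho_n(\theta)>\varepsilon$, then*
$$\mathsf P\{\rho_N(\theta)>\varepsilon/2,\ |Y_N-z|<\eta\mid X^n=x^n\}\ge c.$$

*Proof.* The event $|Y_N-z|<\eta$ asks that $(S_N-S_n)/\sqrt{N-n}$ lie in a ball of radius at least $\eta$, whose center ranges over a bounded set. By the central limit theorem, its probability is eventually at least some $2c>0$, uniformly over these balls. Condition 1, applied to the $N-n$ new observations, shows that they contribute less than $-\varepsilon/2$ to $\rho_N(\theta)$ with probability eventually at most $c$. ∎

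**Lemma 2.** *If (a) holds, then $\sup_{B_n(M)}\rho_n\to0$ for every $M$.*

*Proof.* The supremum is nonnegative because $\rho_n(0)=0$. Fix $\varepsilon>0$.

*Step 1: annuli.* Choose $0<\eta<r/2$ with $(r-2\eta)^2-16\eta^2+\varepsilon>r^2$. Fix $0<s<r$ and put $\kappa=r^2/s^2$. Suppose that $|Y_n|\le L$ and that $\rho_n(\theta)>\varepsilon$ for some $\theta$ with
$$\bigl|\sqrt n|\theta|-s\bigr|\le\eta s/r.$$
For large $n$, $\bigl|\sqrt N|\theta|-r\bigr|\le2\eta$. Apply Lemma 1 with $z=(r-\eta)\theta/|\theta|$. With conditional probability at least $c$,
$$r-2\eta<|Y_N|<r,\qquad|Y_N-\sqrt N\theta|\le4\eta,\qquad\rho_N(\theta)>\varepsilon/2.$$
By (9), these inequalities imply $2\Lambda_N>r^2$. By (11), the supposed event has vanishing probability. Now let $L\to\infty$ and cover $[r/4,r/2]$ by finitely many of the intervals $s\pm\eta s/r$. With $\mathcal A_n=\{\theta:r/4<\sqrt n|\theta|\le r/2\}$, we obtain
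$$\mathsf P\Bigl\{\sup_{\mathcal A_n}\rho_n>\varepsilon\Bigr\}\to0\quad\text{for every }\varepsilon>0.\tag{12}$$

*Step 2: a ball about the origin.* The sets $\mathcal A_{4^ln}$, $l\ge0$, cover $B_n(r/2)\setminus\{0\}$. Put
$$\delta_{n,l}=\mathsf P\Bigl\{\sup_{\mathcal A_{4^ln}}\rho_n>\varepsilon\Bigr\}.$$
Fix $l\ge1$ with $\delta=\delta_{n,l}>0$. Divide $N=4^ln$ observations into $4^l$ blocks of size $n$. Call a block *spiked* if its own remainder exceeds $\varepsilon$ somewhere on $\mathcal A_N$. Let $k=\min\{4^l,\lceil1/(2\delta)\rceil\}$.

For $i\le k$, condition on block $i$ being spiked, at $\theta$ say. With probability at least $1-(k-1)\delta\ge1/2$, no earlier block is spiked. With probability at least $3/4$, the other $N-n$ observations contribute at least $-\varepsilon/2$ to $\rho_N(\theta)$. The latter bound holds for large $n$, uniformly in $l$, by Condition 1: indeed $N-n\ge n$ and $\theta\in B_{N-n}(r)$.

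Hence, with probability at least $\delta/4$, block $i$ is the first spiked block and $\sup_{\mathcal A_N}\rho_N>\varepsilon/2$. These $k$ events are disjoint, so
$$\min\{4^l\delta_{n,l},1/2\}\le k\delta\le4\,\mathsf P\Bigl\{\sup_{\mathcal A_N}\rho_N>\varepsilon/2\Bigr\}.$$
By (12), the right side vanishes uniformly in $l$, and also $\delta_{n,0}\to0$. Thus $\sup_l4^l\delta_{n,l}\to0$, and so $\sum_l\delta_{n,l}\to0$. This proves the lemma for $M=r/2$.

*Step 3: larger balls.* Choose an integer $q$ with $M\sqrt{2/q}\le r/2$, and divide the sample into $q$ blocks of nearly equal sizes $n_i$. For large $n$, $B_n(M)\subseteq B_{n_i}(r/2)$ for each $i$. The supremum of $\rho_n$ is at most the sum of the $q$ block suprema, and each of these vanishes by Step 2. ∎

### A.3 Localization

**Lemma 3.** *If (a) holds, then for every $L>0$ there are an integer $q$ and a constant $K>0$ such that the event $G_m=\{\Lambda_m>K,\ |Y_m|\le L\}$ has vanishing probability as $m\to\infty$ through multiples of $q$.*

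*Proof.* Take $q\ge\max\{2,(2L/r)^2\}$ and $K=qr^2/2$. Divide the sample into $q$ equal blocks, with normalized scores $Y^{(1)},\dots,Y^{(q)}$. Their average is $\bar Y=Y_m/\sqrt q$. Let
$$D_m=\Bigl\{\max_i|Y^{(i)}-\bar Y|<r/2\Bigr\}.$$
On $G_m\cap D_m$, every block has $|Y^{(i)}|\le r$. By subadditivity of the supremum, some block also has maximal log-likelihood ratio greater than $r^2/2$. So (11) gives $\mathsf P(G_m\cap D_m)\to0$.

Let $f_m$ be the fraction of permutations that carry the sample into $D_m$. Since $G_m$ is permutation invariant, $\mathsf P(G_m\cap D_m)=\mathsf E(1_{G_m}f_m)$. It suffices to show that $f_m$ tends to a positive constant, which we do by the two-permutation argument of Hoeffding (1952).

The central limit theorem gives $\mathsf Ef_m\to p>0$. The second moment $\mathsf Ef_m^2$ is the probability that two independent random partitions both satisfy the inequality defining $D_m$. Each of the $q^2$ intersections of their blocks has $m/q^2+o_P(m)$ elements. Apply the central limit theorem to the score sums over these intersections, conditionally on the partitions. The two vectors of centered block scores converge jointly to multiples of the centered row sums and centered column sums of a $q\times q$ array of iid Gaussian vectors. These limits are uncorrelated, hence independent. Therefore $\mathsf Ef_m^2\to p^2$, and $f_m\to p$. ∎

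We also need a fourth-moment bound of Paley–Zygmund type. Let $y_1,\dots,y_j$ be real numbers, and let $\mathcal I$ be a uniformly random $m$-element subset of $\{1,\dots,j\}$, where $t=m/j\in[1/5,1/2]$. Then
$$\Pr\Bigl\{\sum_{i\in\mathcal I}y_i\ge t\sum_{i\le j}y_i\Bigr\}\ge c_0:=\frac1{625}.\tag{13}$$
To see this, center the $y_i$ and put $s^2=\sum y_i^2$ and $Z=\sum_{\mathcal I}y_i$. The case $s=0$ is trivial. Otherwise,
$$\mathsf EZ^2=\frac{m(j-m)}{j(j-1)}s^2\ge\frac4{25}s^2.$$
The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathsf EZ^4\le(t+3t^2)s^4\le4s^4$. Hölder's inequality gives $(\mathsf EZ^2)^3\le(\mathsf E|Z|)^2\,\mathsf EZ^4$. Since $\mathsf EZ=0$, we also have $(\mathsf E|Z|)^2=4(\mathsf EZ^+)^2\le4\,\mathsf EZ^2\Pr(Z>0)$. Together these give (13).

Call a Borel set $E\subseteq\mathbb T$ *separated* if there are $c,C>0$ such that each nonzero $\theta\in E$ has a positive integer $k(\theta)$ with
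$$k(\theta)\le C(1+|\theta|^{-2}),\qquad\mathsf P\{\lambda_{k(\theta)}(\theta)>1\}\ge c.\tag{14}$$
A sufficiently small ball about $0$ is separated. Indeed, with $k(\theta)=\lceil|\theta|^{-2}\rceil$, Condition 1 shows that $\lambda_{k(\theta)}(\theta)\to\mathsf N(-1/2,1)$ in distribution as $\theta\to0$.

**Lemma 4.** *If (a) holds and $E$ is separated, then for every $T>0$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathsf P\Bigl\{\sup_{E\setminus B_n(M)}\lambda_n>-T\Bigr\}=0.$$

*Proof.* We will raise a distant peak by adding observations. The number to be added depends on the location of the peak, so we first need a bound that covers a range of sample sizes at once.

Fix $L\ge1$ and put $L'=\{6(L^2+3d)/c_0\}^{1/2}$. Let $q$, $K$ and $G_m$ be given by Lemma 3 for $L'$. For $n\le j\le2n$, define
$$H_j=\Bigl\{\Lambda_j>5K,\quad|S_j|\le2L\sqrt n,\quad\sum_{i\le j}|\dot\ell(X_i)|^2\le3dn\Bigr\}.$$

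*Step 1: $\mathsf P(\bigcup_jH_j)\to0$.* The argument is a reversed-time analogue of the usual proof of Lévy's maximal inequality. Let $m$ be the largest multiple of $q$ not exceeding $n/2$. For large $n$, we have $m\ge n/3$ and $m/j\in[1/5,1/2]$ for all $n\le j\le2n$.

Take a sample in $H_j$ and choose $\theta$ with $\lambda_j(\theta)>5K$. Apply (13) to the finite numbers $y_i=\log\{p_\theta(X_i)/p_0(X_i)\}$. At least a fraction $c_0$ of the $m$-element subsamples have maximal log-likelihood ratio greater than $K$. The normalized score of a random such subsample has mean square at most
$$\frac1m\Bigl\{\frac14|S_j|^2+\sum_{i\le j}|\dot\ell(X_i)|^2\Bigr\}\le3(L^2+3d).$$
By Markov's inequality, its norm exceeds $L'$ for at most a fraction $c_0/2$ of the subsamples. So at least a fraction $c_0/2$ of them belong to $G_m$.

Let $J$ be the largest $j\in[n,2n]$ for which $H_j$ occurs, if there is one. The event $\{J=j\}$ is invariant under permutations of $X_1,\dots,X_j$. Averaging over these permutations gives $\mathsf P(G_m\cap\{J=j\})\ge(c_0/2)\mathsf P(J=j)$. Summing over $j$,
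$$\mathsf P\Bigl(\bigcup_jH_j\Bigr)\le(2/c_0)\,\mathsf P(G_m)\to0.$$

*Step 2: raising the peak.* Let $u=\lceil5K+T\rceil$, and take $c,C$ from (14). Choose $M$ so large that $uC(n^{-1}+M^{-2})\le c^u/(2d)$ for all large $n$. Let $Q_n$ be the event that $|Y_n|\le L$ and $\lambda_n(\theta)>-T$ for some $\theta\in E\setminus B_n(M)$.

Given a sample in $Q_n$, choose such a $\theta$ and add $k=uk(\theta)$ observations. Note that $k/n\le c^u/(2d)\le1$. By (14) and independence, the new observations add more than $u$ to the log-likelihood ratio at $\theta$ with probability at least $c^u$. Their score sum exceeds $\sqrt n$ in norm with probability at most $dk/n\le c^u/2$. Thus, with conditional probability at least $c^u/2$, the first two requirements of $H_{n+k}$ are met. It follows that
$$\frac{c^u}2\,\mathsf P(Q_n)\le\mathsf P\Bigl(\bigcup_jH_j\Bigr)+\mathsf P\Bigl\{\sum_{i\le2n}|\dot\ell(X_i)|^2>3dn\Bigr\}\to0.$$
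The upper limit in the lemma is therefore at most $1-F(L^2)$ for all large $M$. Let $L\to\infty$. ∎

### A.4 Calibration

**Lemma 5.** *Suppose that $\xi_n-c_n\to0$ for some constants $c_n$. Then, for every $M$,*
$$\sup_{\theta\in B_n(M)}\Bigl|\pi_{X^n}(\theta)-1+F\{|Y_n-\sqrt n\theta|^2-2\rho_n(\theta)\}\Bigr|\to0.\tag{15}$$

*Proof.* Let $\sqrt n\theta_n\to h$. By Condition 1 and Le Cam's first and third lemmas, $\mathsf P_{\theta_n}^n$ is contiguous to $\mathsf P^n$, and $Y_n\to\mathsf N_d(h,I)$ in distribution under it. By (10), $W_n(\theta_n)-2c_n\to\chi^2_d$ in distribution under $\mathsf P_{\theta_n}$. A subsequence argument and Pólya's theorem give
$$\sup_{\theta\in B_n(M)}\ \sup_{w\in[0,\infty]}\bigl|\mathsf P_\theta\{W_n(\theta)\ge w\}-1+F(w-2c_n)\bigr|\to0.$$
Substitute the observed value (10) for $w$, and use the uniform continuity of $F$. ∎

### A.5 Proof of Theorem 1

Clearly (b) implies (a).

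*(a) implies (b) and (c).* Condition 2 gives $\hat\theta_n\to0$ and $\lambda_n(\hat\theta_n)\ge-o_P(1)$. Lemma 4, applied to a small ball with $T=1$, then shows that $\hat\theta_n$ is root-$n$ consistent. By (10) and Lemma 2,
$$|Y_n-\sqrt n\hat\theta_n|^2+2\xi_n=W_n(\hat\theta_n)+2\rho_n(\hat\theta_n)\le o_P(1).\tag{16}$$
Since $\xi_n^-\to0$, both terms on the left tend to zero. This proves (b) and the efficiency of $\hat\theta_n$. Lemma 5 now applies with $c_n=0$, and together with Lemma 2 it gives (3).

Statement (3) bounds $\overline\Pi_{X^n}(H)-\overline\Gamma_n(H)$ from above for all $H\subseteq B_n(M)$ at once. For the lower bound, fix $\delta>0$. Each nonempty $H$ contains a nonrandom $\delta/\sqrt n$-net $H_0$ whose cardinality is bounded in terms of $M$, $\delta$ and $d$. As $\gamma$ is Lipschitz, $\overline\Gamma_n(H)\le\overline\Gamma_n(H_0)+C\delta$. By (15), Condition 1 and a union bound, $\max_{H_0}|\pi_{X^n}-\gamma_n|\to0$ in probability, uniformly in the choice of $H$. Since $\overline\Pi_{X^n}(H)\ge\overline\Pi_{X^n}(H_0)$ and $\delta$ is arbitrary, (2) follows.

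*The two-sided statement.* If (4) holds, Lemma 2 gives $\sup_{B_n(M)}|\rho_n|\to0$, and (15) gives two-sided convergence. Conversely, suppose that $|Y_n|\le L$ and $\rho_n(\theta)<-\varepsilon$ for some $\theta\in B_n(M)$. Then (15) gives
$$\gamma_n(\theta)-\pi_{X^n}(\theta)\ge\min_{0\le w\le(L+M)^2}\{F(w+2\varepsilon)-F(w)\}-o_P(1).$$
The minimum is positive, so two-sided convergence forces (4).

*(c) implies (b).* We first show that $\xi_n$ is asymptotically nonrandom. Redefine it as zero on the negligible event where it is infinite. Let primes denote an independent copy of the sample. Consider any subsequential limit in distribution $(Y,Y',\Delta)$ of $(Y_n,Y_n',2\xi_n-2\xi_n')$ in $\mathbb R^{2d}\times[-\infty,\infty]$. For $h\in\mathbb Q^d$, put
$$a_n(h)=|Y_n'-h|^2-|Y_n-h|^2,\qquad a(h)=|Y'-h|^2-|Y-h|^2.$$

Apply (2) to the singleton $\{h/\sqrt n\}$. The scores are tight and $F$ is strictly increasing on $[0,\infty)$. So, outside an event of vanishing probability, $a_n(h)>\varepsilon$ implies that the contour at $h/\sqrt n$ is strictly larger for the first sample than for the second. Both contour values are the same nonincreasing function of the likelihood ratio statistic, so then $W_n(h/\sqrt n)<W_n'(h/\sqrt n)$. By (10) and Condition 1,
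$$\mathsf P\{a_n(h)>\varepsilon,\ 2\xi_n-2\xi_n'>a_n(h)+\varepsilon\}\to0.$$

By the portmanteau theorem, almost surely $\Delta\le a(h)$ for every rational $h$ with $a(h)>0$. Since $Y\ne Y'$ almost surely, $a$ is a nonconstant affine function, and it takes arbitrarily small positive values on $\mathbb Q^d$. Thus $\Delta\le0$, and by symmetry $\Delta=0$. Hence $\xi_n-\xi_n'\to0$, which implies $\xi_n-c_n\to0$ for medians $c_n$ of $\xi_n$. So (15) holds.

Next, (c) implies (3). To see this, cover $B_n(M)$ by a bounded number of subsets of diameter $\delta/\sqrt n$. Apply (2) to each, note that $\gamma_n$ varies by at most $C\delta$ on each, and let $\delta\to0$.

Now suppose that $|Y_n|\le L$ and $\rho_n(\theta)>\varepsilon$ for some $\theta\in B_n(M)$. Apply Lemma 1 with $N=2n$, $\eta=1$ and $z=\sqrt N\theta+2e$, where $e$ is a unit vector. With conditional probability at least $c$, we have $\rho_N(\theta)>\varepsilon/2$ and $1<|Y_N-\sqrt N\theta|<3$. On that event, (15) gives
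$$\sup_{B_N(\sqrt2M)}(\pi_{X^N}-\gamma_N)\ge\min_{1\le w\le9}\{F(w)-F(w-\varepsilon)\}-o_P(1).$$
The minimum is positive, so by (3) the supposed event has vanishing probability. Letting $L\to\infty$ shows that $\sup_{B_n(M)}\rho_n\to0$. Since $\hat\theta_n$ is root-$n$ consistent, (16) holds again. Thus $\xi_n\to0$, which gives (b). ∎

### A.6 Proof of Theorem 2

If $A$ is compact, take $\mathcal K=A$. We first check that $\mathcal K$ is separated.

For $\theta\ne0$, the ratio $p_\theta/p_0$ has $\mathsf P$-mean one and is not almost surely one. So $\mathsf P\{p_\theta/p_0>1+2\eta\}>2\eta$ for some $\eta>0$. If $\|p_\vartheta-p_\theta\|_1<\eta^2$, Markov's inequality gives
$$\mathsf P\{p_\vartheta/p_0>1+\eta\}>\eta.$$
By continuity and compactness, a single $\eta$ serves for all $\vartheta\in\mathcal K$ outside a small open ball about $0$. There, (14) holds with any fixed integer $k>1/\log(1+\eta)$ and $c=\eta^k$. The small ball is already known to be separated.

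Fix $\varepsilon>0$. By (5), choose $T>0$ such that $\sup_{\theta\in A}\mathsf P_\theta\{W_n(\theta)\ge2T\}\le\varepsilon$ for all large $n$. By Lemma 4, (6) and tightness of $Y_n$, for $M$ large the inequalities
$$\lambda_n\le-T\quad\text{and}\quad\gamma_n\le\varepsilon\qquad\text{on }A\setminus B_n(M)$$
hold with probability at least $1-\varepsilon$ for all large $n$. On this event, $W_n(\theta)\ge-2\lambda_n(\theta)\ge2T$ throughout $A\setminus B_n(M)$, so $\pi_{X^n}\le\varepsilon$ there by (1). Hence, for every $H\subseteq A$,
$$|\overline\Pi_{X^n}(H)-\overline\Gamma_n(H)|\le|\overline\Pi_{X^n}(H\cap B_n(M))-\overline\Gamma_n(H\cap B_n(M))|+\varepsilon.$$
Also $|\pi_{X^n}-\gamma_n|\le\varepsilon$ on $A\setminus B_n(M)$. The three conclusions now follow from their local versions in Theorem 1.

For the converse, let (2) hold on a neighborhood $A$ of $0$. It then holds on each $B_n(M)$. An exact maximizer has $\pi_{X^n}(\hat\theta_n)=1$. Taking $H=A\setminus B_n(M)$ and using consistency, we get
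$$\mathsf P\{\hat\theta_n\notin B_n(M)\}\le\mathsf P\{\overline\Pi_{X^n}(H)=1\}+o(1)\le\mathsf P\{\overline\Gamma_n(H)>1/2\}+o(1).$$
Because $Y_n$ is tight, the upper limit of the right side tends to zero as $M\to\infty$. So $\hat\theta_n$ is root-$n$ consistent, and (c) holds. ∎
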